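# Chord Random Orthogonal Search (CROS): A Parameterless (1+1) Algorithm for All Lipschitz Convex Functions on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random orthogonal search starts from a uniform point of a box, changes one coordinate per trial, and must accept every improving trial. In dimension $D\ge2$, its known convergence guarantees require a separable objective. We determine what it can achieve on nonseparable convex functions when only the sampling policy is changed. Uniform, triangular and quadratic sampling fail on a piecewise linear function of two variables, and so does every adaptive combination of them. We then construct a parameterless policy, Chord Random Orthogonal Search (CROS), which learns from the exact values of earlier trials. On every $L$-Lipschitz convex function on a box of diameter $d$, it reaches error $\epsilon$ in an expected $O(D^4Ld/\epsilon)$ evaluations, up to logarithmic factors. If the gradient is Lipschitz and vanishes at the optimum, the dependence on the tolerance improves to $\epsilon^{-1/2}$. No policy can improve either exponent of $\epsilon$. Our upper and lower bounds do not match in $D$.

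**Keywords:** orthogonal search; elitism; parameterless; nonsmooth convex optimization; black-box complexity; CROS

## 1. Introduction

When evaluations are expensive and little is known about the objective, algorithms that need no tuning are attractive. Pure Random Orthogonal Search (PROS) [1] is among the simplest: it resamples one coordinate uniformly and keeps the result if it is better. Tong, Sung and Wong [2] proved that its expected convergence time on additively separable Lipschitz functions is $O(1/\epsilon)$, with a factor polynomial in the dimension. They introduced triangular and quadratic variants (TROS and QROS), compared their one-step success probabilities on convex functions, and proposed learning the sampling policy from earlier evaluations. This raises the question of what the best policy can achieve without separability.

The obstacle is classical. A nonsmooth convex function can have non-optimal points at which no single coordinate can be improved, and coordinate descent can converge to them [3,4]. The standard remedies leave the framework of [1,2]. Some use a dense set of directions [5,6]. Coordinate subgradient methods allow uphill moves and take about $\epsilon^{-2}$ iterations [7]. Other methods evaluate points freely, without moving to them. Exact values then give a cost logarithmic in $1/\epsilon$ [8], and comparisons suffice when the level sets are regular [9].

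A (1+1) orthogonal search has none of these options. It sees only the $D$ lines through its best point, and it cannot evaluate a better point without moving there irreversibly. Even an ordinary line search can therefore trap it. The cost of such elitism was studied for bit strings in [10]. We know of no earlier policy in this framework that converges on all Lipschitz convex functions.

Our contributions are the following.

1. Every policy whose densities peak at the current point fails on one explicit convex function. This includes PROS, TROS, QROS and adaptive switching among them (Theorem 1).
2. On the unit cube with $D\ge2$, every policy needs $\Omega(DL/\epsilon)$ expected evaluations on some $L$-Lipschitz convex function (Theorem 2).
3. From a uniform start and with exact values, CROS attains the order $1/\epsilon$ on all Lipschitz convex functions, up to logarithms and a polynomial in $D$. It likewise attains the optimal order $\epsilon^{-1/2}$ on smooth convex functions whose gradient vanishes at the optimum (Theorem 3 and its corollaries).

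We count evaluations only. CROS uses very short steps and exact centroids, and we make no claim about its practical performance.

### Problem Formulation

We minimize $f$ over $\Omega=[a_1,b_1]\times\dots\times[a_D,b_D]$, where $D\ge2$. Let $d$ be the Euclidean diameter of $\Omega$, let $x^*$ be a minimizer, and let $f^*=f(x^*)$.

**Assumption 1.** $f$ is convex.

**Assumption 2.** An evaluation returns the exact value of $f$.

**Assumption 3.** $f$ is $L$-Lipschitz in the Euclidean norm.

We write $e_j$ for the $j$-th unit vector and $s_+=\max\{s,0\}$.

## 2. Analysis of Random Orthogonal Search with a General Sampling Policy

The algorithms of [1,2] are instances of the following scheme.

**Algorithm 1: Random Orthogonal Search**

1. Draw $x$ uniformly from $\Omega$ and evaluate it.
2. Choose a coordinate $j$ and a value $r\in[a_j,b_j]$ by the sampling policy.
3. Evaluate the point $y$ obtained from $x$ by setting its $j$-th coordinate to $r$.
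4. If $f(y)<f(x)$, set $x\leftarrow y$. Return to step 2.

A *sampling policy* may use randomness and all previously evaluated points and values. One pass through steps 2–4 is a *trial*. We call $x$ the *incumbent*, and write $x^{(t)}$ for the incumbent after $t$ trials.

**Definition 1 (Convergence Time [2]).** Let $R_\epsilon=\{x\in\Omega:f(x)-f^*\le\epsilon\}$. The convergence time is $T=\inf\{t:x^{(t)}\in R_\epsilon\}$.

### 2.1. Peaked Policies

**Definition 2 (Peaked Policy).** A policy is peaked if, given the past and the chosen coordinate $j$, the value $r$ has a density that is nondecreasing to the left of $x_j$ and nonincreasing to its right.

**Theorem 1.** *Let $f(x)=3|x_1-x_2|+x_1+x_2$ on $[0,1]^2$. Every peaked policy satisfies $\mathbb E f(x^{(t)})-f^*\ge2/15$ for all $t$.*

**Proof.** Here $f^*=0$. Put $h=|x_1-x_2|$ and $Z=x_1+x_2-9h$. A trial improves exactly when it lowers the larger coordinate by $s\in(0,3h)$ or raises the smaller one by $s\in(0,3h/2)$. It then changes $Z$ by at least
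$$\chi(s)=9(h-|h-s|)-s.$$
On $(0,3h)$, the function $\chi$ is first positive and then negative, and its integral is zero. Hence $\int_0^a\chi\ge0$ for every $a\le3h$.

The density of the improving step length is nonincreasing, so it is a nonnegative mixture of indicators of such intervals $(0,a)$. Therefore $Z$ is a submartingale, and so is $Z_+$. Since $f\ge Z_+$,
$$\mathbb E f(x^{(t)})\ge \mathbb E\,(Z^{(0)})_+=2\int_0^1\!\!\int_0^{x_1}(10x_2-8x_1)_+\,dx_2\,dx_1=\frac2{15}.\qquad\square$$

### 2.2. A Lower Bound for All Policies

**Theorem 2.** *Let $\Omega=[0,1]^D$ with $D\ge2$, and fix any policy.*

*(a) If $0<\epsilon\le L/32$, some convex $L$-Lipschitz function has $\mathbb E[T]\ge DL/(5000\,\epsilon)$.*

*(b) If $0<\epsilon\le M/512$, some convex function with $M$-Lipschitz gradient has $\mathbb E[T]\ge D\sqrt{M/\epsilon}/5000$.*

*In both cases the minimizer is unique and lies in the interior.*

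**Proof.** Let $\Delta(x)$ be the Euclidean distance from $x$ to the line $\mathbb R(1,\dots,1)$. Take $0<h\le1$, $\lambda=h/16$, $c_0=1/4$ and $c_1=3/4$. For $i=0,1$ define
$$F_i(x)=\max\{\Delta(x),\,h|x_1-c_i|\},\qquad f_i(x)=\min_{y\in\mathbb R^D}\Big(F_i(y)+\frac{\|x-y\|^2}{2\lambda}\Big).$$
By the standard properties of the Moreau envelope, $f_i$ is convex and $1$-Lipschitz, its gradient is $(1/\lambda)$-Lipschitz, and $F_i-\lambda/2\le f_i\le F_i$. Its unique minimizer is $(c_i,\dots,c_i)$, with value $0$. The minimizing $y$ is within $\lambda$ of $x$.

If $x\in\Omega$ and either $f_i(x)$ exceeds $2h$, then $\Delta(x)>2h$. In that case $F_0=F_1$ on the ball of radius $\lambda$ around $x$, so $f_0(x)=f_1(x)$.

Run the policy on both functions with the same randomness and tolerance $h/32$. The runs agree until they first evaluate a point $y$ with value at most $2h$, and both must accept it. If this never happens, both convergence times are infinite.

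From then on, all incumbents satisfy $\Delta\le3h$. Changing one coordinate by $s$ changes the component orthogonal to the diagonal by at least $|s|/\sqrt2$. Thus accepted steps have $|s|\le9h$, and each changes the mean $\mu(x)$ of the coordinates by at most $9h/D$.

For at least one $i$ we have $|\mu(y)-c_i|\ge1/4$. On the other hand, $f_i(x)\le h/32$ implies $F_i(x)\le h/16$, and hence $|\mu(x)-c_i|\le1/8$. The two convergence times therefore sum to at least $D/(72h)$, and one has mean at least $D/(144h)$.

The argument is unchanged when both functions and the tolerance are multiplied by a constant. For (a), multiply by $L$ and take $h=32\epsilon/L$. For (b), multiply by $Mh/16$ and take $h=\sqrt{512\epsilon/M}$. $\square$

## 3. Modified Search with a Chord-Crossing Mechanism

We rescale the coordinates so that $\Omega=[0,1]^D$. Let $\Lambda$ be any constant with
$$|f(x)-f(y)|\le\Lambda\|x-y\|_\infty .$$
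One can take $\Lambda=Ld$. The algorithm knows neither $\Lambda$ nor $\epsilon$.

On a coordinate line, the improving points form an interval, which we call the *chord*. CROS moves to its far end. It finds that end from outside, so that the trials used to locate it are all rejected. A sequence of these moves carries the incumbent toward the centroid of a region believed to contain the optimum. The walk stops as soon as the gradient at the incumbent gives a useful cut of that region.

Several ingredients are borrowed. The outer loop is the centroid method of Levin and Newman [11,12]. Crossing a chord is a form of over-relaxation, as in slice sampling [13]. Rates proportional to the positive part of a signed partial derivative appear in event-chain and zig-zag samplers [14,15]. The potential in Lemma 2 is adapted from Radzik [16].

### 3.1. Chord Random Orthogonal Search (CROS)

CROS runs in phases $k=1,2,\dots$. In phase $k$, let $q$ be the largest of $1,4D,(4D)^2,\dots$ that is at most $k$, and put
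$$\eta=2^{-k},\quad \theta=\frac{\eta}{4D},\quad N=\frac{16D}{\eta^3},\quad \ell=\lceil\log_2N\rceil,\quad B=200D^2k^2\ell q,\quad u=2^{-B}.$$
We add the phase as a subscript when needed. These choices give
$$\ell\ge8,\qquad (1+u/\eta)^D\le1+\eta/4,\qquad 50B^2u/\eta\le\eta. \tag{1}$$

**Algorithm 2: Phase $k$ of CROS**

Set $K\leftarrow\Omega$ and repeat the following $2Dk$ times.

1. Let $c$ be the centroid of $K$, and let $z$ be a nearest point of $\eta\mathbb Z^D$ to $c$.
2. Set $g\leftarrow\mathrm{Walk}(z)$.
3. Set $K\leftarrow K\cap\{y:\langle g,y-c\rangle\le0\}$.

Below, "try" means one trial of Algorithm 1, including its compulsory acceptance. The symbol $x$ denotes the incumbent at that moment.

**Algorithm 3: Walk($z$)**

Set $A\leftarrow\{1,\dots,D\}$ and $G\leftarrow0$. Repeat the following *round*.

1. *Probe.* For $j=1,\dots,D$, try $x+ue_j$ and record the difference quotient $g_j=(f(x+ue_j)-f(x))/u$, with $x$ taken just before that trial. Set $G_{\rm old}\leftarrow G$ and $G\leftarrow\|g\|_1$.
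2. *Test.* Set $v\leftarrow z-x$ and delete from $A$ every $j$ with $|v_j|\le2\eta$. Return $g$ if $-\sum_{j\in A}g_jv_j\le\eta G$ or if $G<\eta^2G_{\rm old}$.
3. *Choose.* Put $\sigma_j=\operatorname{sign}v_j$, $w_j=(-\sigma_jg_j-\theta G)_+$ and $S=\sum_{j\in A}w_j|v_j|$. Draw $j\in A$ with probability $w_j|v_j|/S$.
4. *Long trial.* In coordinate $j$, try a value $s_0$ drawn uniformly from the points of $(x_j+u\mathbb Z)\cap[0,1]$ within $\eta$ of $z_j$. If it is accepted, end the round.
5. *Cross.* Suppose $\sigma_j=1$; the other case is the mirror image. Try $s_1=s_0-u$. While the latest trial $s_i$ is rejected, find where the secant through the trials $s_{i-1}$ and $s_i$ has height $f(x)$, and try the largest $s_{i+1}\in x_j+u\mathbb Z$ strictly to the left of that position.
6. *Jitter.* Try $x-\sigma_j\,iu\,e_j$, where $i$ is uniform on $\{0,\dots,N-1\}$.

A phase is *abandoned*, and the next one begins, once it has used $50B^2/\eta$ trials. It is also abandoned if a requested point is outside $\Omega$ or a secant slope is not positive in direction $\sigma_j$. In that case the requested trial is replaced by a trial at the incumbent.

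Since $|v_j|\le1$ and $D\theta=\eta/4$, every round that reaches step 3 satisfies
$$\sum_{j\in A}(g_jv_j)_++\tfrac34\eta G<S\le G. \tag{2}$$
In particular, step 3 is well defined.

### 3.2. Analysis of One Round

In Sections 3.2 and 3.3 we fix a phase and a tolerance satisfying
$$1<\Lambda/\epsilon\le2^{8Dq}. \tag{3}$$
From now on, $x$ is the starting point of a round and $x'$ is the incumbent after its probes. Then $x'$, $g$ and $G$ are functions of $x$. For fixed $z$, so are $v=z-x'$, $\sigma_j$ and $w_j$.

On each coordinate line, the minimizers of $f$ form a closed interval. Let $E$ be the set of points that are within $Nu$, along some coordinate line, of an endpoint of that interval or of the boundary of $\Omega$. By Fubini's theorem, $\operatorname{vol}E\le6DNu$.

**Definition 3 (Regular and Clean Points).** A point $x$ is *regular* if the following two conditions hold.

(i) Neither $x$ nor any incumbent produced by its $D$ probes lies in $E$.

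(ii) $f$ is differentiable at $x$ and, with $\delta=\|\nabla f(x)\|_1/N$,
$$f(x+Nue_j)+f(x-Nue_j)-2f(x)\le\delta u\quad\text{for all }j.$$

A regular point outside $R_\epsilon$ is *clean*. A round is clean if it starts at a clean point.

**Lemma 1.** *The irregular points outside $R_\epsilon$ have volume at most $N^4u\Lambda/\epsilon$. The map $x\mapsto x'$ is injective and volume preserving on regular points. At a clean point,*
$$|g_j-\partial_jf(x)|\le\delta,\qquad \epsilon/2\le G\le2\Lambda,\qquad \epsilon/N\le\delta\le\theta G/8, \tag{4}$$
$$f(x+\sigma Nue_j)-f(x)\le Nu(\sigma g_j+2\delta)\quad\text{for }\sigma=\pm1, \tag{5}$$
$$f(x')-f(x'+\sigma_jue_j)\ge u(w_j+\delta)\quad\text{whenever }w_j>0. \tag{6}$$

**Proof.** A probe either fixes its starting point or translates it by $ue_j$. If two distinct points have the same image, they are $y$ and $y+ue_j$, with
$$f(y)>f(y+ue_j)\le f(y+2ue_j).$$
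The leftmost minimizer on this line is then within $2u$ of $y$, so $y\in E$. Thus each probe is injective and volume preserving outside $E$. This proves the assertion about $x\mapsto x'$. By considering the first visit to $E$, it also shows that (i) fails on volume at most $6D(D+1)Nu$.

Along a coordinate line, the second difference in (ii) is nonnegative. Its integral over $[Nu,1-Nu]$ telescopes to at most $2\Lambda(Nu)^2$. At a point of differentiability outside $R_\epsilon$, convexity gives
$$\epsilon<f(x)-f^*\le\|\nabla f(x)\|_1\le\Lambda.$$
By Markov's inequality, (ii) excludes a further volume of at most $2DN^3u\Lambda/\epsilon$. The two bounds sum to at most $N^4u\Lambda/\epsilon$.

Let $x$ be clean. The function $y\mapsto f(x+y)-f(x)-\langle\nabla f(x),y\rangle$ is convex and nonnegative. By (ii), it is at most $\delta u$ at the points $\pm Nue_j$, and hence on the whole set $\|y\|_1\le Nu$. Every coordinate difference quotient of step $u$ or $Nu$ in this set is therefore within $\delta$ of the corresponding partial derivative at $x$.

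As $N\ge D+1$, this applies to the probes and to the steps from $x'$. It gives the first part of (4), inequality (5), and $G/2\le\|\nabla f(x)\|_1\le2G$. The rest of (4) follows, since $2/N\le\theta/8$. Finally, if $w_j>0$, the left side of (6) is at least
$$u(-\sigma_jg_j-2\delta)=u(w_j+\theta G-2\delta)\ge u(w_j+\delta).\qquad\square$$

**Lemma 2.** *A clean round requests only points of $\Omega$, meets only secant slopes that are positive in direction $\sigma_j$, and uses at most $3B$ trials. If step 5 is executed, it accepts the improving value in $x'_j+u\mathbb Z$ that is farthest from $x_j'$.*

**Proof.** Suppose $\sigma_j=1$, and let $\varphi$ be the restriction of $f$ to the line. By (6) and convexity, the improving lattice values are $x_j'+u,x'_j+2u,\dots,s^*$ for some $s^*$. If $s_0$ is rejected, then $s_1\ge s^*$.

For a rejected trial $s_i>s^*$ with $i\ge1$, put
$$h_i=\varphi(s_i)-f(x')\ge0,\qquad m_i=\frac{\varphi(s_{i-1})-\varphi(s_i)}{s_{i-1}-s_i}.$$
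Comparison with the point $x_j'+u$ gives $m_i\ge u\delta>0$. To the left of $s_i$, the graph of $\varphi$ lies on or above the secant. Hence no point of $[s_i-h_i/m_i,\,s_i]$ improves, and $s^*\le s_{i+1}<s_i$. The first accepted value is therefore $s^*$. The probes and the jitter stay in $\Omega$ by Definition 3(i).

If $s_{i+1}$ is also rejected, then
$$h_i=h_{i+1}+m_{i+1}(s_i-s_{i+1})\ge u^2\delta .$$
Since $s_i-s_{i+1}\ge h_i/m_i$, we obtain $h_{i+1}/h_i+m_{i+1}/m_i\le1$, and so $h_{i+1}m_{i+1}\le h_im_i/4$. Because $h_1m_1\le\Lambda^2$, rejection of $s_{i+1}$ requires
$$u^3(\epsilon/N)^2\le h_im_i\le4^{1-i}\Lambda^2.$$
By (3), this forces $i\le1+\ell+8Dq+3B/2$. Adding the remaining trials gives at most $3B$. $\square$

### 3.3. Analysis of One Walk

We must show that the chords do not shrink so fast that the walk stalls. The idea is to compare the probability flowing into a point with the probability flowing out. The walk arrives along coordinates in which $f$ rises toward $z$, and leaves along coordinates in which $f$ falls toward $z$. By (2), the outflow is larger.

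Fix $z$. All moves are translations by vectors of $u\mathbb Z^D$. A transition probability $P$ therefore maps a Lebesgue density $p$ to the density $\sum_xp(x)P(x,y)$, where $x$ ranges over $y+u\mathbb Z^D$. All sums over starting points below have this meaning.

Let $P_j(x,y)$ be the probability that a round starting at $x$ ends at $y$, given that step 3 selects $j$. Define
$$c_j(y,H)=\sum_x w_j(x)P_j(x,y),$$
where the sum is over clean $x$ with $w_j(x)>0$, $|v_j(x)|>2\eta$ and $G(x)\le H$.

**Lemma 3.** *For every $y\in\Omega$ we have $c_j(y,2\Lambda)\le10\Lambda/\eta$. If $y$ is clean and $g,G,v,\sigma_j$ are evaluated at $y$, then*
$$c_j(y,G/\eta^2)\le3G/\eta^3.$$
*If in addition $|v_j|>2\eta$, then*
$$c_j(y,G/\eta^2)\le(\sigma_jg_j)_++\theta G. \tag{7}$$

**Proof.** The points $x'$ of the contributing terms lie on the $j$-th coordinate line through $y$, and they are distinct by Lemma 1. Let $\varphi$ be the restriction of $f$ to this line.

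The line has at most $2/u$ lattice points, each weight is at most $H$, and a long trial selects a given value with probability at most $u/\eta$. Accepted long trials thus contribute at most $2H/\eta$.

Consider crossings in the positive direction. Take any collection of terms whose values $f(x')$ lie in an interval of length $h$, and order their points $x'$ from left to right. These points lie on the decreasing branch of $\varphi$. By (6), every weight except the last is at most $1/u$ times the drop of $\varphi$ to the next point. Consequently,
$$\sum w_j(x)\le h/u+H. \tag{8}$$

Terms with the same chord end $s^*$ have $\varphi(s^*)<f(x')\le\varphi(s^*+u)$. For $H=2\Lambda$, their total weight is at most $3\Lambda$. A point $y$ receives at most $3\Lambda$ through jitters that are accepted or have $i=0$, and at most $3\Lambda$ through the other jitters. Both directions and the long trials together give at most $12\Lambda+4\Lambda/\eta\le10\Lambda/\eta$.

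Now let $y$ be clean and $H=G/\eta^2$. A rejected jitter with $i\ge1$ cannot end at $y$. Indeed, it would give $\varphi(y_j-iu)\ge\varphi(y_j)<\varphi(y_j+u)$, which places the rightmost minimizer of $\varphi$ within $Nu$ of $y_j$.

Hence a positive crossing that ends at $y$ has $s^*=y_j+iu$ with $0\le i<N$, and it has probability at most $1/N$. It also satisfies
$$\varphi(y_j)\le\varphi(s^*)<f(x')\le\varphi(s^*+u)\le\varphi(y_j+Nu).$$
By (8), (5) and (4), these crossings contribute at most
$$(g_j)_++2\delta+\frac{G}{\eta^2N}\le(g_j)_++\theta G.$$
Negative crossings likewise contribute at most $(-g_j)_++\theta G$. Adding the long trials gives the bound $3G/\eta^3$.

Finally, if $|v_j|>2\eta$, then $|z_j-y_j|>\eta$. No long trial can end at $y$, and a crossing can end there only in direction $\sigma_j$. This proves (7). $\square$

**Lemma 4.** *Start Walk($z$) from a finite measure with density at most $Q$, and number the rounds from $0$. On the event that round $n$ starts and all earlier rounds are clean, its starting point has density at most*
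$$Q\,\frac\Lambda\epsilon\,N^{4D}e^{-\eta n/8}.$$

**Proof.** Abandonment only removes mass, so we may ignore it. Call $(x,A)$ *live* if $x$ is clean, $|v_j|>2\eta$ for all $j\in A$, and $-\sum_{j\in A}g_jv_j>\eta G$. Every clean round that reaches step 3 gives a live pair, with $A$ taken after the deletions. For live pairs, define
$$\Psi(x,A)=N^{2(D-|A|)}\,\frac{S(x,A)}{\prod_{j\in A}|v_j(x)|}.$$
By (2) and (4), $\Psi\ge\eta\epsilon/3$.

Let $P_A(x,y)$ be the probability that such a round ends at $y$. Put $d_i=\max\{|z_i-y_i|,\eta\}$, which lies in $[\eta,1]$. When $\Psi$ is multiplied by the selection probability $w_j|v_j|/S$, the factors $S$ and $|v_j|$ cancel. The other coordinates do not change after the probes. Hence
$$\sum_{\substack{x:\ (x,A)\text{ live}\\ G(x)\le H}}\Psi(x,A)P_A(x,y)\le N^{2(D-|A|)}\sum_{j\in A}\frac{c_j(y,H)}{\prod_{i\in A\setminus\{j\}}d_i}. \tag{9}$$

Suppose the next round reaches step 3 with the live pair $(y,A')$, and evaluate $g,G,v,S$ at this pair. Then $A\supseteq A'$. By the second stopping rule in step 2, only points with $G(x)\le H=G/\eta^2$ contribute. For $i\in A'$ we have $|v_i|\le(1+u/\eta)d_i$.

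*Case 1: $A=A'$.* By (7) and (2),
$$\sum_{j\in A}|v_j|\,c_j(y,H)\le\sum_{j\in A}(g_jv_j)_++\frac{\eta G}4\le S-\frac{\eta G}2\le\Big(1-\frac\eta2\Big)S.$$
By (1), the right side of (9) is then at most $(1-\eta/4)\Psi(y,A')$.

*Case 2: $|A\setminus A'|=s\ge1$.* Each denominator in (9) is at least $\frac12\eta^s\prod_{i\in A'}|v_i|$. Also $c_j(y,H)\le3G/\eta^3$ and $G\le4S/(3\eta)$. The right side of (9) is therefore at most
$$8D\eta^{-4}(\eta N^2)^{-s}\,\Psi(y,A').$$
There are at most $D^s$ such sets $A$, and
$$8D\eta^{-4}\sum_{s\ge1}\Big(\frac{D}{\eta N^2}\Big)^s\le\frac{16D^2}{\eta^5N^2}=\frac\eta{16}.$$

The two cases show that one round maps $\Psi$ to at most $(1-\eta/8)\Psi$ on live pairs. By induction, the density of runs whose rounds $0,\dots,n$ are clean and reach step 3, with final pair $(x,A)$, is at most
$$\frac{3Q}{\eta\epsilon}\Big(1-\frac\eta8\Big)^n\Psi(x,A).$$

Apply (9) once more, now with arbitrary $y$ and $H=2\Lambda$, and sum over $A$. By Lemma 3, the starting point of round $n+1$ has density at most
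$$\frac{30DQ\Lambda}{\eta\epsilon}\Big(N^2+\frac1\eta\Big)^D\Big(1-\frac\eta8\Big)^n\le Q\,\frac\Lambda\epsilon\,N^{4D}e^{-\eta(n+1)/8}.$$
The assertion for round $0$ is immediate. $\square$

### 3.4. Expected Convergence Time

**Theorem 3.** *Let Assumptions 1–3 hold with $D\ge2$, and let the start be uniform. Suppose that, in the rescaled coordinates, $R_\epsilon$ contains an axis-parallel cube of side $\rho$, where $0<\rho\le\sqrt{\epsilon/\Lambda}$. Then CROS satisfies*
$$\mathbb E[T]\le C\,\frac{D^4}{\rho}\log^8\frac D\rho,$$
*where $C$ is an absolute constant.*

**Proof.** If $\epsilon\ge\Lambda$, then $T=0$, so assume $\epsilon<\Lambda$. Let $k_0$ be the least integer with $16\cdot2^{-k_0}\le\rho$. Fix $k\ge k_0$ and put $q=q_k$. The phases $q,\dots,k$ share this value of $q$, and $k<4Dq$. Thus $\Lambda/\epsilon\le\rho^{-2}\le4^k\le2^{8Dq}$, so (3) holds in all of them.

*Step 1: Phase $k$ cannot complete all its walks using only clean rounds.*

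Suppose it does. The second stopping rule never applies, since by (4) it would give $\epsilon<4\eta^2\Lambda$, whereas $\epsilon\ge\rho^2\Lambda\ge256\eta^2\Lambda$. Each walk therefore ends with $-\sum_{j\in A}g_jv_j\le\eta G$.

A deleted coordinate moves only during probes, so (1) gives $|v_j|\le3\eta$ for $j\notin A$. Also $\|x-x'\|_\infty$ and $\|z-c\|_\infty$ are at most $\eta/2$. In the last round of the walk we thus have
$$\langle g,x-c\rangle\le5\eta G.$$

Let $y$ lie in the cube of side $\eta$ concentric with the given cube. The point $\tilde y=y+7\eta\operatorname{sign}(g)$ lies in $R_\epsilon$, so $f(\tilde y)<f(x)$ and $\langle\nabla f(x),\tilde y-x\rangle<0$. By (4), $\langle g,\tilde y-x\rangle\le D\delta\le\eta G$. Therefore
$$\langle g,y-c\rangle\le\eta G-7\eta G+5\eta G<0.$$
The small cube survives every cut, so $\operatorname{vol}K\ge\eta^D$.

Grünbaum's theorem [17] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $2Dk$ cuts it gives $\operatorname{vol}K\le(1-1/e)^{2Dk}<\eta^D$, a contradiction.

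*Step 2: A density bound for phases $q,\dots,k$.*

Fix a phase $l\in\{q,\dots,k\}$ and let $B=B_l$. If $q>1$, the incumbent at the start of phase $q$ lies in $x^{(0)}+u_{q-1}\mathbb Z^D$, whatever happened earlier. Since $x^{(0)}$ is uniform, this incumbent has density at most $2^{DB_{q-1}}$. We have $B_{q-1}\le B/(4D)$, so the density is at most $2^{B/4}$. This bound also holds when $q=1$.

Give each run weight $1$ at the start of phase $q$. After every clean round, multiply its weight by $e^{\eta/16}$, using the $\eta$ of the current phase. Discard the run after a round that is not clean or upon abandonment of a phase.

Suppose the weighted law at the start of a walk has density at most $Q$. The same bound holds after restricting to a given value of the target $z$, and there are at most $N^D$ possible targets. Given the target and the starting point, the walk does not depend on the earlier history, except through abandonment. We may thus apply Lemma 4 to each target and sum. Since
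$$e^{\eta/16}\sum_{n\ge0}e^{-\eta n/16}\le N,$$
the weighted densities of the starting points of all rounds of this walk sum to at most $Q(\Lambda/\epsilon)N^{6D}$. The same bound holds for the final incumbent of the walk, because its last round only applies the injective, volume-preserving map $x\mapsto x'$.

Phases $q,\dots,l$ contain at most $2Dl^2$ walks. Each multiplies the bound by at most $2^{8Dq+6D\ell_l}\le2^{7D\ell_lq}$, and the product of these factors is at most $2^{B/8}$. For every walk of phase $l$, the summed weighted density is therefore at most $2^{3B/8}$.

*Step 3: The probability of failure.*

Say that phase $l$ *fails* if a run that has not been discarded starts a round of that phase either at an irregular point outside $R_\epsilon$, or after completing $16B/\eta$ rounds of the phase. In the second case the weight is at least $e^B$. By Step 2 and Lemma 1, the failure probability is at most
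$$2Dl\cdot2^{3B/8}\big(N^42^{8Dq}2^{-B}+e^{-B}\big)\le2^{-B/2}.$$

Suppose none of the phases $q,\dots,k$ fails and $R_\epsilon$ has not been reached by the end of phase $k$. Then all their rounds are clean. By Lemma 2, each phase uses at most $48B^2/\eta$ trials, with its own $B$ and $\eta$, and none is abandoned. This contradicts Step 1.

Write $\tau_l=50B_l^22^l$ for the maximal length of phase $l$. Since $B_q\ge3200Dq\ge800k$, we conclude that
$$P\{T>\tau_1+\dots+\tau_k\}\le k\,2^{-B_q/2}\le8^{-k}\qquad(k\ge k_0).$$

*Step 4: The expectation.*

It follows that
$$\mathbb E[T]\le\sum_{k\le k_0}\tau_k+\sum_{k\ge k_0}8^{-k}\tau_{k+1}.$$
As $q_k\le k$, we have $\tau_k=O\big(D^42^k(k+\log D)^8\big)$. Together with $2^{k_0}<32/\rho$, this proves the theorem. $\square$

**Corollary 1.** *Under Assumptions 1–3, CROS with a uniform start satisfies $f(x^{(t)})\to f^*$ almost surely. For $0<\epsilon\le Ld$,*
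$$\mathbb E[T]\le C\,D^4\,\frac{Ld}{\epsilon}\,\log^8\frac{DLd}{\epsilon}.$$

**Proof.** Take $\Lambda=Ld$ and $\rho=\epsilon/\Lambda$. A cube of side $\rho$ that lies in $\Omega$ and contains $x^*$ is contained in $R_\epsilon$, so Theorem 3 applies. Almost sure convergence follows because $T$ is almost surely finite for each $\epsilon$ and $f(x^{(t)})$ is nonincreasing. $\square$

**Corollary 2.** *Suppose in addition that $\nabla f$ is $M$-Lipschitz in the original coordinates and $\nabla f(x^*)=0$. For $0<\epsilon\le Md^2$, the same algorithm satisfies*
$$\mathbb E[T]\le C\,D^4\,d\sqrt{M/\epsilon}\;\log^8\!\big(Dd\sqrt{M/\epsilon}\big).$$

**Proof.** The gradient has norm at most $Md$, so we can take $\Lambda=Md^2$. Put $\rho=\sqrt{\epsilon/\Lambda}$. On a cube in $\Omega$ of rescaled side $\rho$ containing $x^*$, we have $f-f^*\le M\rho^2d^2/2\le\epsilon$. Theorem 3 applies. $\square$

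By Theorem 2, the exponent of $\epsilon$ in each corollary is optimal among all sampling policies, for every $D\ge2$.

## 4. Future Work

Two questions remain open. The first is the dependence on the dimension. For Lipschitz convex functions on the unit cube, our bounds on the coefficient of $L/\epsilon$ are $D$ and $D^{9/2}$, up to logarithms. The second concerns feedback. CROS uses numerical values to choose coordinates and to locate chord ends. We do not know whether a policy that observes only the success or failure of its trials can converge on every Lipschitz convex function.

## 5. Conclusions

We have determined, up to logarithmic factors, how the worst-case cost of (1+1) orthogonal search on Lipschitz convex functions depends on the tolerance. With a uniform start, exact values and any fixed $D\ge2$, the order is $1/\epsilon$. This is the order proved in [2] for additively separable functions, and CROS attains it on nonseparable, nonsmooth convex functions without parameters and with polynomial dependence on $D$. Peaked policies cannot give such a guarantee, however they are adapted. The coordinate directions and the compulsory acceptance rule of PROS can both be kept, since changing the sampling policy is enough.
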